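\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\htau}{\widehat{\tau}}

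\title{Optimal averaging of Kendall's tau and conditional Kendall's tau\\
in linear time under structural assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an off-diagonal block of a Kendall's tau matrix is constant, its value can be estimated by averaging pairwise estimates. Van der Spek and Derumigny computed the variances of several such averages. With $n$ observations of $p$ variables, the full average costs $O(np^2\log n)$ operations, and the cheaper ones can have a variance larger by a factor of order $p$. We show how to avoid this loss. For an arbitrary copula, we give an unbiased estimator with expected cost $O(\Gamma)$ whose variance exceeds that of the full average by at most $np\log n/\Gamma^2$. We then consider meta-elliptical copulas with nonnegative intragroup correlations and an intergroup value bounded away from $\pm1$. Here the variance of the full average is attained up to a factor $1+\varepsilon$ in $O(np/\varepsilon)$ operations. We also determine the best of all averaging schemes, up to a constant factor, and match it adaptively in $O(np)$ operations when $n\ge p$. This can improve on all the earlier averages by a factor of order $p^2$. A lower bound valid for all algorithms shows that the order of the cost is optimal. In the conditional setting, we prove joint asymptotic normality of the fast estimators, in a dimension that may grow with the sample size.
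\end{abstract}

\section{Introduction}

The dependence within a random vector $\X\in\Rb^p$ is often summarized by its Kendall's tau matrix $\T=[\tau_{j,k}]$. Its entries are $\tau_{j,k}=\E[\sign(X_j-X_j')\sign(X_k-X_k')]$, where $\X'$ is an independent copy of $\X$, and they are determined by the copula. Applying the same definition to the law of $\X$ given a covariate $\Z=\z$ gives conditional Kendall's tau, whose kernel estimation is studied in \cite{DF}.

\medskip
For large $p$, some structure is needed to estimate these matrices accurately. In \cite{PDN}, the variables are exchangeable within groups, and the sample Kendall's taus are averaged over each block. General linear structures are treated in \cite{PND}, using projections weighted by the covariance matrix of all pairwise estimates. Both approaches start from the whole sample matrix.

\medskip
Van der Spek and Derumigny \cite{SD} assume only that off-diagonal blocks are constant. To save time, they average over $N$ entries of a block, taken along a row, along the diagonal or at random. Their main results are the variances of these estimators \cite[Theorem 4]{SD} and the joint asymptotic normality of the conditional versions for fixed $p$ \cite[Theorem 8]{SD}. The saving has a price. For two groups of $p/2$ independent variables, the full block average has variance of order $1/(np^2)$, whereas an average of $N$ entries has variance of order $1/(nN)$. Which average is best is left as Open problem~1 in \cite{SD}.

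\medskip
In this article, we improve on both theorems by sampling pairs of observations as well as pairs of variables.
\begin{itemize}
\item For every copula, we give an estimator whose excess variance over the block average decreases like the inverse \emph{square} of the cost. For the random estimator of \cite{SD}, it decreases like the inverse of the cost (Theorem~\ref{th:var}, Corollary~\ref{cor:budget}).
\item For meta-elliptical copulas with nonnegative intragroup correlations, we obtain the variance of the block average, up to a factor $1+\varepsilon$, in time linear in the size of the data. We also match the best of all averages up to a constant in linear time. This answers Open problem~1 for these copulas, up to constants (Theorem~\ref{th:ell}).
\item We prove a matching lower bound on the cost (Theorem~\ref{th:lower}).
\item We extend the conditional limit theorem to the new estimators and to growing dimension (Theorem~\ref{th:cond}, Corollary~\ref{cor:cond}).
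\end{itemize}

Several of our tools are known. That an average of Kendall's taus can be computed from one count per pair of observations is classical in the study of agreement between judges \cite{KB,Hays}. Sampling such pairs gives an incomplete U-statistic \cite{Blom,CK}. Random labels of the kind we use come from subgraph counting \cite{PT,SST}, and combining two approximations so that their errors multiply is the principle of multi-index Monte Carlo \cite{HNT}. Our weights are learned by the exponentiated gradient algorithm \cite{KW}. Sums of Gaussian signs were shown to be sub-Gaussian in \cite{BK}, with a constant depending on a condition number. We use instead the Gaussian H\"older inequality of \cite{CDP}, which is also applied to such sums in \cite{Kaw}.

\medskip
Section~\ref{sec:KT} treats the unconditional setting and Section~\ref{sec:CKT} the conditional one. All proofs are in the Appendix.

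\medskip\noindent
{\it Notations.} We write $\one$ for a vector of ones, $|\cdot|$ for the Euclidean norm and $\avg$ for an arithmetic mean. In operation counts, reading one entry of the data, drawing one random number and performing one elementary operation on real numbers each cost one unit.

\section{Linear-time estimation of Kendall's tau matrix}
\label{sec:KT}

\subsection{The structural assumptions}

Let $\X_1,\dots,\X_n$, $n\ge2$, be i.i.d.\ copies of a vector $\X$ with continuous margins. The variables are split into two known groups $\Gc_1,\Gc_2$ of sizes $b_1,b_2$, with $b_1+b_2=p$. As in \cite{SD}, more groups are handled one block at a time.

\begin{assumption}[Constant block]\label{as:block}
There is a number $\tau$ such that $\tau_{j,k}=\tau$ for all $(j,k)\in\Gc_1\times\Gc_2$.
\end{assumption}

All our unconditional estimators are unbiased under this assumption alone. Our sharpest comparisons concern meta-elliptical copulas \cite{FFK}, the family used in the simulations and in the application of \cite{SD}.

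\begin{assumption}[Meta-elliptical model]\label{as:ell}
Assumption~\ref{as:block} holds, $p\ge3$, and $\X$ has the copula of $RA\U$. Here $\U$ is uniform on the unit sphere of $\Rb^p$, $R>0$ is independent of $\U$, and $\Sigma=AA^\top$ is an invertible correlation matrix whose diagonal blocks $\Sigma_1,\Sigma_2$ have nonnegative entries.
\end{assumption}

We require no exchangeability, no moment of $R$ and no bound on the condition number of $\Sigma$. Since $\tau_{j,k}=(2/\pi)\arcsin\Sigma_{j,k}$, all intergroup correlations equal $\rho:=\sin(\pi\tau/2)$. For $a\in\{1,2\}$, let $\Delta_a$ be the set of probability vectors on $\Gc_a$, and define
\[
r_a(u):=u^\top\Sigma_au,\qquad r_a^*:=\min_{u\in\Delta_a}r_a(u),\qquad \bar r_a:=r_a(\one/b_a).
\]
Thus $\bar r_a$ is the mean entry of $\Sigma_a$, and $1/b_a\le r_a^*\le\bar r_a\le1$.

\subsection{Construction of the estimators}
\label{sec:est}

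For a pair of observations $e=(i,i')$ with $i<i'$, put $s_j(e):=\sign(X_{i,j}-X_{i',j})$. The sample Kendall's tau $\htau_{j,k}=\avg_e s_j(e)s_k(e)$ can be computed in $O(n\log n)$ operations \cite{Knight}. Let $\Wc$ be the set of probability vectors on $\Gc_1\times\Gc_2$. For $w\in\Wc$, set
\[
g_w:=\sum_{j,k}w_{j,k}s_js_k,\qquad
\htau^w:=\sum_{j,k}w_{j,k}\htau_{j,k}=\avg_e g_w(e).
\]
The block estimator $\htau^B$ corresponds to uniform weights. The row and diagonal estimators of \cite{SD} are uniform on the first $N$ entries of the first row and of the diagonal. Their random estimator $\htau^U$ is uniform on $N$ entries drawn without replacement. We now define three further estimators. All random draws below are independent of each other and of the data.

\medskip\noindent
\textbf{The product estimator.} For $u\in\Delta_1$ and $v\in\Delta_2$, the kernel factorizes:
\[
g_{u\otimes v}=S_uS_v,\qquad S_u:=\sum_{j\in\Gc_1}u_js_j,\qquad S_v:=\sum_{k\in\Gc_2}v_ks_k.
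\]
Draw $M$ pairs $e_1,\dots,e_M$ uniformly with replacement. For each $t$, let $\widetilde S_{u,t}$ be the mean of $s_j(e_t)$ over $q$ new indices $j$ drawn independently from $u$, and define $\widetilde S_{v,t}$ likewise. We allow $q=\infty$, meaning that $S_u(e_t)$ and $S_v(e_t)$ are computed exactly. Set
\[
\htau^P:=\frac1M\sum_{t=1}^M\widetilde S_{u,t}\widetilde S_{v,t}.
\]
The cost is $O(Mp)$ for $q=\infty$. For finite $q$ it is $O(Mq)$, after a preprocessing of cost $O(p)$ which uniform weights do not need.

\medskip\noindent
\textbf{The corrected estimator.} Fix an integer $1\le L\le b_1b_2$ and put $N:=b_1b_2/L$. Give each variable an independent uniform label in $\{1,\dots,L\}$. Let $\ell_{j,k}:=1/N$ if $j\in\Gc_1$ and $k\in\Gc_2$ have the same label, and $\ell_{j,k}:=0$ otherwise. Define $g_\ell$ and $\htau^\ell$ as above, and write $g_B$ for the kernel of $\htau^B$. Set
\[
\htau^C:=\htau^\ell+\frac1M\sum_{t=1}^M\big(g_B(e_t)-g_\ell(e_t)\big).
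\]
On average $\htau^\ell$ involves $N$ Kendall's taus, and $g_\ell$ factorizes within each label. The expected cost is therefore $O(Nn\log n+Mp)$.

\medskip\noindent
\textbf{The adaptive estimator.} Let $n\ge8$ and $m:=\lfloor n/8\rfloor$. Arrange the first $2m$ observations in disjoint pairs $e_1',\dots,e_m'$. Starting from the uniform vector $u^1\in\Delta_1$, define probability vectors by
\begin{equation}\label{eq:EG}
u_j^{t+1}\propto u_j^t\exp\big(-\tfrac12S_{u^t}(e_t')\,s_j(e_t')\big),
\qquad \widehat u:=\frac1m\sum_{t=1}^mu^t.
\end{equation}
Obtain $\widehat v\in\Delta_2$ in the same way from the next $2m$ observations. Then $\htau^A$ is the product estimator computed on the remaining observations, with weights $\widehat u,\widehat v$, $M=n$ and $q=\infty$. It has no tuning parameter and costs $O(np)$.

\subsection{Comparison of the variances}

Let $\varphi_w(\x):=\E[g_w(\x,\X')]-\E g_w$ and $V(w):=4\Var\varphi_w(\X)$, where $g_w$ is viewed as a function of two observations. Then $V(w)$ is the asymptotic variance of $\htau^w$, and by \cite{Hoeffding},
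\begin{equation}\label{eq:hoeff}
V(w)\le n\Var\htau^w\le2\,\E g_w^2 .
\end{equation}
With $\eta:=1/q$, we also put
$\sigma_q^2:=\E\big[\big(\eta+(1-\eta)S_u^2\big)\big(\eta+(1-\eta)S_v^2\big)\big]$.

\begin{theorem}\label{th:var}
For every law with continuous margins, the conditional expectations of $\htau^P$ and $\htau^C$ given the data are $\htau^{u\otimes v}$ and $\htau^B$. Moreover,
\begin{align*}
\textup{(i)}\quad&\Var\htau^P=\Var\htau^{u\otimes v}+\frac1M\Big(\sigma_q^2-\E\big[(\htau^{u\otimes v})^2\big]\Big),\\
\textup{(ii)}\quad&\Var\htau^C=\Var\htau^B+\frac{L-1}{Mb_1b_2}\Big(1-\avg_{j,k}\E\big[\htau_{j,k}^2\big]\Big)\le\Var\htau^B+\frac1{MN}.
\end{align*}
\end{theorem}

In (ii), $M$ and $N$ enter the cost through a sum and the error through a product. Balancing the two parts of the cost gives the following bound.

\begin{corollary}\label{cor:budget}
Let $\Gamma\ge n\log n+p$, $M=\lceil\Gamma/p\rceil$ and $L=\lceil b_1b_2\,n\log n/\Gamma\rceil$. Then $\htau^C$ has expected cost $O(\Gamma)$ and, for every law with continuous margins,
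\[
\Var\htau^C\le\Var\htau^B+\frac{np\log n}{\Gamma^2}.
\]
\end{corollary}

For comparison, under Assumption~\ref{as:block}, the variance formula for sampling without replacement gives
\begin{equation}\label{eq:U}
\Var\htau^U=\Var\htau^B+\frac{b_1b_2-N}{N(b_1b_2-1)}\big(\avg_{j,k}\Var\htau_{j,k}-\Var\htau^B\big).
\end{equation}
When $N\le b_1b_2/2$ and the last bracket is of order $1/n$, this excess is of order $\log n/\Gamma$ at cost $\Gamma=Nn\log n$. Corollary~\ref{cor:budget} divides it by $\Gamma/(np)$. For smaller budgets, $\htau^P$ with uniform weights and $q=1$ has excess at most $1/\Gamma$ at cost $O(\Gamma)$.

\medskip
We now state our main result, which bounds the ratio of the variances rather than their difference.

\begin{theorem}\label{th:ell}
Under Assumption~\ref{as:ell}, the following holds for all $u\in\Delta_1$ and $v\in\Delta_2$.
\begin{itemize}
\item[(i)] $\dfrac{1-\rho^2}{20}\,r_1(u)r_2(v)\le V(u\otimes v)\le n\Var\htau^{u\otimes v}\le32\,r_1(u)r_2(v)$.
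\item[(ii)] For every $w\in\Wc$, \ $V(w)\ge\dfrac{1-\rho^2}{20}\,r_1^*r_2^*$.
\item[(iii)] If $q\ge1/\min\{r_1(u),r_2(v)\}$, in particular if $q=\infty$, then
\[
\Var\htau^P\le\Big(1+\frac{380\,n}{(1-\rho^2)M}\Big)\Var\htau^{u\otimes v}.
\]
\item[(iv)] Let $H_a(u):=\sum_ju_j\log(b_au_j)$. For $n\ge8$,
\[
\Var\htau^A\le\frac{800}n\prod_{a=1}^2\ \min_{u\in\Delta_a}\Big\{r_a(u)+\frac{64H_a(u)}n\Big\}.
\]
In particular, there is an absolute constant $C$ such that, for $n\ge\max\{8,b_1,b_2\}$,
\[
\Var\htau^A\le\frac C{1-\rho^2}\ \min_{w\in\Wc}\Var\htau^w.
\]
\end{itemize}
\end{theorem}

In the following comments, $|\tau|$ stays bounded away from $1$. Take uniform weights and $M$ of order $n/\varepsilon$ in (iii). We obtain $(1+\varepsilon)\Var\htau^B$ in $O(np/\varepsilon)$ operations, for all $n$ and $p$. If $r:=\min\{\bar r_1,\bar r_2\}$ is known up to a constant, a finite $q$ lowers the cost to $O(n/(\varepsilon r))$, which can be much less than the cost of reading the data.

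\medskip
By (i) and \eqref{eq:U}, $n$ times the variance is of order $1$ for a single pair, $\bar r_2$ for a full row, $\bar r_1\bar r_2+1/N$ for the random estimator and $\bar r_1\bar r_2$ for the block estimator. By (i) and (ii), the smallest order among all averages is $r_1^*r_2^*$. It is reached by product weights, each factor of which depends on one group only.

\medskip
By (iv), $\htau^A$ is within a constant factor of every estimator of \cite{SD}; for the random estimator, condition on the selected entries. It can also be much better. Take a Gaussian copula with two independent groups of even size $b$. In each group, let the first $b/2$ variables have mutual correlation $1/2$, and let all other correlations vanish. Then $r_a^*\le2/b$, so $\Var\htau^A=O(1/(np^2))$ for $n\ge\max\{8,b\}$. The block, row, diagonal and random estimators all have variance of order $1/n$ in this example (see Appendix~\ref{app:ell}).

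\begin{remark}\label{rem:signed}
If both vectors $\Sigma_a^{-1}\one$ have nonnegative entries, then (ii) holds for all real weights summing to one. The comparison in (iv) then includes the generalized least squares estimator of \cite{PND} for this block, with known covariance matrix.
\end{remark}

Asymptotic normality needs no relation between $n$ and $p$.

\begin{corollary}\label{cor:clt}
Let $p$, the law of $\X$, and the nonrandom parameters $u,v,q,M$ depend arbitrarily on $n$. Suppose that Assumption~\ref{as:ell} holds with $\sup_n|\tau|<1$, that $q$ is as in Theorem~\ref{th:ell}(iii), and that $M/n\to\infty$. Then $(n/V(u\otimes v))^{1/2}(\htau-\tau)\to\Nc(0,1)$ in law, both for $\htau=\htau^{u\otimes v}$ and for $\htau=\htau^P$.
\end{corollary}

\subsection{Lower bounds on the computational cost}

Fix $t_1,t_2\in[0,1/2]$. Let $\Pb_\rho$ be the centered Gaussian law with $\Sigma_a=(1-t_a)I+t_a\one\one^\top$ and intergroup correlation $\rho$. Here $r_a^*=\bar r_a=t_a+(1-t_a)/b_a$, and again $r:=\min\{\bar r_1,\bar r_2\}$.

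\begin{theorem}\label{th:lower}
(i) If the real weights $w$ sum to one and at most $N$ of them are nonzero, then $\Var\htau^w\ge1/(9nN)$ under $\Pb_0$.

(ii) Let $\widetilde\tau$ be computed by any randomized algorithm that reads entries $X_{i,j}$ one at a time, possibly choosing each one according to the values already seen. If it reads on average at most $Q>0$ entries under $\Pb_0$, then
\[
\sup_{\rho^2\le\bar r_1\bar r_2/2}\E_\rho\big[(\widetilde\tau-\tau)^2\big]
\ge\frac{\bar r_1\bar r_2}{140\,n}\,\min\Big\{n,\ \max\Big(1,\frac n{rQ}\Big)^{1/2}\Big\}.
\]
\end{theorem}

Thus no estimator improves on the order $\bar r_1\bar r_2/n$ over this family. For large $n$, attaining it requires at least a constant times $n/r$ operations, and the product estimator attains it at that cost. An average computed pair by pair needs $N$ of order at least $1/(\bar r_1\bar r_2)$. When $\bar r_1=\bar r_2$, the cost thus falls from $n\log n/r^2$ to the optimal order $n/r$. For $t_1=t_2=0$, this optimal order is $np$.

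\section{Linear-time estimation of conditional Kendall's tau matrix}
\label{sec:CKT}

\subsection{Construction of the conditional estimators}

We now observe i.i.d.\ copies $(\X_i,\Z_i)$ of $(\X,\Z)\in\Rb^{p+d}$, where $\X$ has continuous conditional margins. The dimension $p$ and the conditional law of $\X$ may depend on $n$. Given a point $\z$, a kernel $\Kc$ and a bandwidth $h=h_n$, put $K_i:=\Kc((\Z_i-\z)/h)$.

\begin{assumption}\label{as:kernel}
The kernel $\Kc$ is bounded, vanishes outside the unit ball and has integral one, and $h\to0$. The covariate has a density $f$, not depending on $n$, which is continuous and positive at $\z$. The law of $\X$ given $\Z=\z$ satisfies Assumption~\ref{as:block}, with value $\tau_\z$.
\end{assumption}

The kernel may take negative values. We call $\{i:|\Z_i-\z|\le h\}$ the window, and denote its size by $n_\z$. In this section, pairs $e=(i,i')$ range over the window, and $\lambda_e$ is $K_iK_{i'}$ divided by its mean over these pairs. The averaged conditional estimators of \cite{SD} are of the form
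\[
\htau_\z^w:=\avg_e\lambda_eg_w(e).
\]
With $e_1,\dots,e_M$ drawn uniformly from the pairs in the window, we define
\[
\htau_\z^P:=\frac1M\sum_{t=1}^M\lambda_{e_t}\widetilde S_{u,t}\widetilde S_{v,t},
\qquad
\htau_\z^C:=\htau_\z^\ell+\frac1M\sum_{t=1}^M\lambda_{e_t}\big(g_B(e_t)-g_\ell(e_t)\big).
\]
All estimators are set to zero if the $\lambda_e$ are undefined. Locating the window costs $O(nd)$. The remaining costs are those of Section~\ref{sec:est}, with $n$ replaced by $n_\z$, which is of order $nh^d$.

\subsection{Comparison of the asymptotic variances}

Let $V_\z(w)$ and $\sigma_{q,\z}^2$ be the quantities $V(w)$ and $\sigma_q^2$ for the law of $\X$ given $\Z=\z$. Regularity in $\z$ is needed only for margins of dimension at most four. Writing $d_{\rm TV}$ for the total variation distance, put
\begin{align*}
\omega_n&:=\sup_{|\z'-\z|\le h}\ \max_{\#J\le4}\ d_{\rm TV}\big(\Pb_{\X_J|\Z=\z'},\Pb_{\X_J|\Z=\z}\big),\\
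\beta_n&:=\max_{(j,k)\in\Gc_1\times\Gc_2}h^{-2d}\,\big|\E\big[K_1K_2\big(s_j(1,2)s_k(1,2)-\tau_\z\big)\big]\big|.
\end{align*}

\begin{assumption}[for a positive sequence $\gamma_n$]\label{as:band}
$nh^d\gamma_n\to\infty$, $\omega_n=o(\gamma_n)$ and $nh^d\beta_n^2=o(\gamma_n)$.
\end{assumption}

\begin{theorem}[Joint asymptotic normality in growing dimension]\label{th:cond}
Let $\mathcal Z_0$ be a fixed finite set of points. For each $\z\in\mathcal Z_0$, choose nonrandom weights $w=w_{n,\z}\in\Wc$, and suppose that Assumptions~\ref{as:kernel} and \ref{as:band} hold with $\gamma_n=V_\z(w)$. Let $\htau_\z$ be one of the following:
\begin{itemize}
\item[(i)] $\htau_\z^w$;
\item[(ii)] $\htau_\z^P$, if $w=u\otimes v$ and $MV_\z(w)/(nh^d\sigma_{q,\z}^2)\to\infty$;
\item[(iii)] $\htau_\z^C$, if $w$ is uniform and $MNV_\z(w)/(nh^d)\to\infty$.
\end{itemize}
Then
\[
\bigg(\Big(\frac{nh^df(\z)}{V_\z(w)\int\Kc^2}\Big)^{1/2}(\htau_\z-\tau_\z)\bigg)_{\z\in\mathcal Z_0}
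\ \overset{\rm law}{\longrightarrow}\ \Nc(0,I).
\]
\end{theorem}

For a fixed law satisfying the smoothness assumptions of \cite{SD}, with a kernel of order $\alpha$, Scheff\'e's lemma gives $\omega_n\to0$, and the Taylor expansion in their proof gives $\beta_n=O(h^\alpha)$. Part (i) therefore contains \cite[Theorem 8]{SD} for each fixed choice of entries with positive asymptotic variance.

\medskip
If $V_\z(w)$ stays bounded below and these two bounds hold uniformly over the variables, then $p$ may grow at any rate. The variance may also tend to zero. For example, let $d=1$, $\omega_n=O(h)$, $\beta_n=O(h^2)$ and $h=n^{-1/2}$. If $V_\z(w)$ is of order $p^{-2}$, the theorem applies for $p=o(n^{1/4})$.

\medskip
Suppose now that the law of $\X$ given $\Z=\z$ satisfies Assumption~\ref{as:ell}, with $\sup_n|\tau_\z|<1$, and that $q$ is as in Theorem~\ref{th:ell}(iii). Then $\sigma_{q,\z}^2/V_\z(u\otimes v)$ is bounded, by \eqref{eq:sigma} below. The condition in (ii) holds as soon as $M/(nh^d)\to\infty$, however slowly. With uniform weights, we thus obtain exactly the limit law of the block estimator, at a cost almost linear in the size of the data in the window. The weights can again be learned.

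\begin{corollary}\label{cor:cond}
Suppose that the law of $\X$ given $\Z=\z$ satisfies Assumption~\ref{as:ell} with $\sup_n|\tau_\z|<1$, that Assumptions~\ref{as:kernel} and \ref{as:band} hold with $\gamma_n=r_1^*r_2^*$, and that $p=O(nh^d)$. Compute $\widehat u$ by \eqref{eq:EG}, pairing the observations of the first quarter of the sample that lie in the window. Compute $\widehat v$ likewise from the second quarter. Use uniform weights if no pair is available. Compute $\htau_\z^P$ with these weights from the $n'$ remaining observations, with $q=\infty$ and $M/(nh^d)\to\infty$. Then
\[
\Big(\frac{n'h^df(\z)}{V_\z(\widehat u\otimes\widehat v)\int\Kc^2}\Big)^{1/2}(\htau_\z^P-\tau_\z)
\overset{\rm law}{\longrightarrow}\Nc(0,1),
\qquad
V_\z(\widehat u\otimes\widehat v)=O_P\Big(\min_{w\in\Wc}V_\z(w)\Big).
\]
\end{corollary}

\section{Conclusion}

The accuracy of a block average of Kendall's taus can be obtained without computing its terms. For arbitrary copulas, the excess variance can be made to decrease quadratically in the cost. Under Assumption~\ref{as:ell}, linear time suffices to match the block estimator up to a factor $1+\varepsilon$, and the best average up to a constant. Both conclusions carry over to the limit laws of the conditional estimators.

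\medskip
The relative bounds deteriorate as $|\tau|\to1$. Their constants have not been optimized (the proof gives $C=10^7$), and we have not assessed the estimators numerically.

\medskip\noindent
\textbf{Open problem.} Under Assumption~\ref{as:block} alone, can the variance of the block estimator always be attained, up to a constant factor, in nearly linear time?

\appendix
\section{Proofs}

We use Hoeffding's decomposition \cite{Hoeffding}. A U-statistic with square-integrable symmetric kernel $\psi$ of order two, based on i.i.d.\ observations $O_i$, satisfies
\begin{equation}\label{eq:decomp}
U_n(\psi)=\E\psi+\frac2n\sum_{i=1}^n\big(\psi_1(O_i)-\E\psi\big)+R_n,
\qquad \E R_n^2\le\frac{2\,\E\psi^2}{n(n-1)},
\end{equation}
where $\psi_1(o):=\E\psi(o,O_1)$.

\subsection{Proof of Theorem~\ref{th:var} and Corollary~\ref{cor:budget}}

(i) Given the data and $e_t$, the two factors $\widetilde S_{u,t}$ and $\widetilde S_{v,t}$ are independent. The first is a mean of $q$ independent signs. Its expectation is $S_u(e_t)$ and its second moment is $\eta+(1-\eta)S_u(e_t)^2$, and likewise for the second factor. Given the data, the $M$ terms of $\htau^P$ are therefore i.i.d.\ with mean $\htau^{u\otimes v}$, and their unconditional second moment is $\sigma_q^2$. The law of total variance gives (i).

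\medskip
(ii) Put $\xi_{j,k}:=b_1b_2\,\ell_{j,k}-1$. This variable equals $L-1$ if the labels of $j$ and $k$ agree and $-1$ otherwise, so it has mean $0$ and variance $L-1$. The $\xi_{j,k}$ are uncorrelated. Indeed, given two distinct entries, the first involves a variable that the second does not, and integrating over its label gives zero. Let
\[
D:=g_\ell-g_B=\frac1{b_1b_2}\sum_{j,k}\xi_{j,k}s_js_k .
\]
Since $s_j^2=1$ almost surely,
\begin{equation}\label{eq:D}
\E[D(e)^2\mid\text{data}]=\frac{L-1}{b_1b_2},\qquad
\E[(\avg_eD)^2\mid\text{data}]=\frac{L-1}{b_1b_2}\avg_{j,k}\htau_{j,k}^2 .
\end{equation}
Now $\htau^C-\htau^B=\avg_eD-M^{-1}\sum_tD(e_t)$. Given the data and the labels, this is centered, with variance $M^{-1}\big(\avg_eD^2-(\avg_eD)^2\big)$. Taking expectations with \eqref{eq:D} proves (ii).

\medskip
For the corollary, $Nn\log n\le\Gamma$ and $Mp\le2\Gamma$, while $(L-1)/(b_1b_2)\le n\log n/\Gamma$ and $1/M\le p/\Gamma$. \qed

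\subsection{Three lemmas}

Under Assumption~\ref{as:ell}, we may take $\X=RA\U$, because only signs of differences are used. Let $\X'=R'A\U'$ be an independent copy, and put
\[
\Theta:=\frac{R\U-R'\U'}{|R\U-R'\U'|}.
\]
Then $\Theta$ is uniform on the sphere and $s_j=\sign(A\Theta)_j$. In particular, $(s_j)_j$ has the law of $(\sign Y_j)_j$ with $Y\sim\Nc(0,\Sigma)$.

\begin{lemma}\label{lem:mom}
Under Assumption~\ref{as:ell}, $\E S_u^2\le r_1(u)$, $\E S_v^2\le r_2(v)$,
\[
\E g_{u\otimes v}^2\le16\,r_1(u)r_2(v)\quad\text{and}\quad
\E g_{u\otimes v}^4\le768\,r_1(u)^2r_2(v)^2.
\]
\end{lemma}

\begin{proof}
We use the following case of \cite[Theorem 1(i)]{CDP}. If $(Y_j)$ is a centered Gaussian vector with unit variances, whose covariance matrix is at most $\operatorname{diag}(c_j)$ in the positive semidefinite order, then
$\E\prod_jF_j(Y_j)\le\prod_j(\E F_j(Y_j)^{c_j})^{1/c_j}$ for all measurable $F_j\ge0$.

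Discard the indices with $u_j=0$ and put $c_j:=(\Sigma_1u)_j/u_j$. As the entries of $\Sigma_1$ are nonnegative,
\[
x^\top\Sigma_1x\le\frac12\sum_{j,j'}\Sigma_{j,j'}\Big(x_j^2\frac{u_{j'}}{u_j}+x_{j'}^2\frac{u_j}{u_{j'}}\Big)=\sum_jc_jx_j^2
\]
for every $x$. Hence, for all real $t$,
\[
\E e^{tS_u}\le\prod_j\cosh(tu_jc_j)^{1/c_j}\le\exp\Big(\frac{t^2}2\sum_ju_j^2c_j\Big)=e^{t^2r_1(u)/2}.
\]
Letting $t\to0$ bounds the second moment. Moreover $\Pb(|S_u|>x)\le2e^{-x^2/(2r_1(u))}$, and integration gives $\E S_u^{2l}\le2\,l!\,(2r_1(u))^l$. The same holds for $S_v$. Apply the Cauchy--Schwarz inequality with $l=2$ and $l=4$.
\end{proof}

The next lemma bounds $V(w)$ from below by correlating $\varphi_w$ with a quadratic function of $\U$.

\begin{lemma}\label{lem:low}
Under Assumption~\ref{as:ell}, for all $w\in\Wc$, $u\in\Delta_1$ and $v\in\Delta_2$,
\[
V(w)\ge\frac{1-\rho^2}{2\pi^2\,r_1(u)r_2(v)}\Big(\sum_{j,k}w_{j,k}(\Sigma_1u)_j(\Sigma_2v)_k\Big)^2.
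\]
\end{lemma}

\begin{proof}
Extend $u$ and $v$ by zeros to $\Rb^p$, and put $\alpha:=A^\top u$, $\alpha':=A^\top v$. Then $|\alpha|^2=r_1(u)$, $|\alpha'|^2=r_2(v)$ and $\langle\alpha,\alpha'\rangle=\rho$. The function $F(\theta):=\langle\alpha,\theta\rangle\langle\alpha',\theta\rangle-\rho/p$ has mean zero on the sphere, and
\begin{equation}\label{eq:F}
\E F(\U)^2=\frac{r_1(u)r_2(v)+2\rho^2}{p(p+2)}-\frac{\rho^2}{p^2}\le\frac{2\,r_1(u)r_2(v)}{p^2},
\end{equation}
because $\rho^2\le r_1(u)r_2(v)$.

\medskip
\emph{Step 1: removing the radius.} The law of $(\U,\Theta)$ is invariant when the same orthogonal map is applied to both vectors. With $\kappa:=\E\langle\U,\Theta\rangle^2$, it follows that
\[
\E[\U\U^\top\mid\Theta]=\kappa\,\Theta\Theta^\top+\frac{1-\kappa}{p-1}(I-\Theta\Theta^\top).
\]
Hence $\E[F(\U)\mid\Theta]=\delta F(\Theta)$, where $\delta:=(p\kappa-1)/(p-1)$. The variable $c:=\langle\U,\U'\rangle$ is symmetric and independent of $(R,R')$. Put $\zeta:=2RR'/(R^2+R'^2)\le1$. Symmetrizing first in $(R,R')$ and then in the sign of $c$, we find
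\[
1-\kappa=\E\frac{R'^2(1-c^2)}{R^2+R'^2-2RR'c}
=\frac12\E\frac{1-c^2}{1-\zeta c}
=\frac12\E\frac{1-c^2}{1-\zeta^2c^2}\le\frac12 .
\]
Thus $\delta\ge(p-2)/(2p-2)\ge1/4$. Write $g_w(\X,\X')=G(\Theta)$, where
$G(\theta):=\sum_{j,k}w_{j,k}\sign(A\theta)_j\sign(A\theta)_k$.
Let $\xi\sim\Nc(0,I_p)$. Since $G$ is homogeneous of degree zero, and $|\xi|^2$ has mean $p$ and is independent of $\xi/|\xi|$,
\begin{equation}\label{eq:cov}
\E[\varphi_w(\X)F(\U)]=\E[G(\Theta)F(\U)]=\delta\,\E[G(\Theta)F(\Theta)]=\frac\delta p\,\chi,
\end{equation}
where $\chi:=\E\big[G(\xi)\big(\langle\alpha,\xi\rangle\langle\alpha',\xi\rangle-\rho\big)\big]$.

\medskip
\emph{Step 2: computing $\chi$.} The factor multiplying $G(\xi)$ is the score at $t=0$ of the family $\Nc(0,I+t(\alpha\alpha'^\top+\alpha'\alpha^\top))$. As $G$ is bounded, $\chi$ is the derivative at $0$ of the mean of $G$ along this family. The covariance matrix of $A\xi$ along the family is $\Sigma+t(xy^\top+yx^\top)$, with $x:=\Sigma u$ and $y:=\Sigma v$. For $(j,k)\in\Gc_1\times\Gc_2$ we have $x_k=y_j=\rho$. The correlation between coordinates $j$ and $k$ therefore has derivative
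\[
x_jy_k+\rho^2-\rho^2(x_j+y_k)=(1-\rho^2)x_jy_k+\rho^2(1-x_j)(1-y_k).
\]
By the arcsine formula for Gaussian signs,
\begin{equation}\label{eq:chi}
\chi=\frac2{\pi\sqrt{1-\rho^2}}\sum_{j,k}w_{j,k}\big[(1-\rho^2)x_jy_k+\rho^2(1-x_j)(1-y_k)\big].
\end{equation}
Since $x_j,y_k\in[0,1]$, we get $\chi\ge(2/\pi)\sqrt{1-\rho^2}\sum_{j,k}w_{j,k}x_jy_k\ge0$. Finally, \eqref{eq:F}, \eqref{eq:cov} and the Cauchy--Schwarz inequality give
\[
V(w)\ge\frac{4\delta^2\chi^2}{2\,r_1(u)r_2(v)}\ge\frac{\chi^2}{8\,r_1(u)r_2(v)},
\]
which proves the lemma.
\end{proof}

The last lemma is a version of the loss bound of \cite{KW}. We include its short proof.

\begin{lemma}\label{lem:EG}
For any law with continuous margins, let $\T_1$ be the Kendall's tau matrix of the first group. Then the vector $\widehat u$ of \eqref{eq:EG} satisfies, for every $u\in\Delta_1$,
\[
\E[\widehat u^\top\T_1\widehat u]\le2\,u^\top\T_1u+8H_1(u)/m .
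\]
\end{lemma}

\begin{proof}
Put $y_t:=S_{u^t}(e_t')$ and $x_t:=S_u(e_t')$, and let $\KL$ denote the Kullback--Leibler divergence. By Hoeffding's lemma for a variable with values in $[-1,1]$,
\[
\KL(u\|u^{t+1})-\KL(u\|u^t)=\frac{x_ty_t}2+\log\sum_ju_j^te^{-y_ts_j(e_t')/2}
\le\frac{x_ty_t}2-\frac{y_t^2}2+\frac{y_t^2}8\le\frac{x_t^2}4-\frac{y_t^2}8.
\]
As $\KL(u\|u^1)=H_1(u)$, summing gives $\sum_ty_t^2\le2\sum_tx_t^2+8H_1(u)$. The pairs are disjoint, so $\E y_t^2=\E[(u^t)^\top\T_1u^t]$, while $\E x_t^2=u^\top\T_1u$. The matrix $\T_1$ is positive semidefinite, and the claim follows by convexity.
\end{proof}

\subsection{Proof of Theorem~\ref{th:ell} and its consequences}
\label{app:ell}

\emph{Proof of (i).} Apply Lemma~\ref{lem:low} with $w=u\otimes v$. The sum there equals $r_1(u)r_2(v)$, and $2\pi^2<20$. The other inequalities follow from \eqref{eq:hoeff} and Lemma~\ref{lem:mom}.

\medskip\noindent
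\emph{Proof of (ii).} Let $u^*$ and $v^*$ minimize $r_1$ and $r_2$. The derivative of $r_1$ at $u^*$ towards the $j$th vertex of $\Delta_1$ is $2((\Sigma_1u^*)_j-r_1^*)$, and it must be nonnegative. Likewise $(\Sigma_2v^*)_k\ge r_2^*$. For these two vectors, the sum in Lemma~\ref{lem:low} is at least $r_1^*r_2^*$, for every $w\in\Wc$.

\medskip\noindent
\emph{Proof of (iii).} By Lemma~\ref{lem:mom}, the condition on $q$ and part (i),
\begin{equation}\label{eq:sigma}
\sigma_q^2\le\E g_{u\otimes v}^2+\eta\,(\E S_u^2+\E S_v^2)+\eta^2
\le19\,r_1(u)r_2(v)\le\frac{380}{1-\rho^2}V(u\otimes v).
\end{equation}
Insert this into Theorem~\ref{th:var}(i) and use \eqref{eq:hoeff}.

\medskip\noindent
\emph{Proof of (iv).} Given $(\widehat u,\widehat v)$, the estimator has mean $\tau$ and uses at least $n/2$ new observations. By Theorem~\ref{th:var}(i), \eqref{eq:hoeff} and Lemma~\ref{lem:mom}, its conditional variance is at most $(4/n+1/n)\,16\,r_1(\widehat u)r_2(\widehat v)$. As $\widehat u$ and $\widehat v$ are independent,
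\[
\Var\htau^A\le\frac{80}n\,\E r_1(\widehat u)\,\E r_2(\widehat v).
\]
On $[0,1]$ we have $x\le\arcsin x\le\pi x/2$. Hence $(2/\pi)r_1(u)\le u^\top\T_1u\le r_1(u)$ for all $u\in\Delta_1$. Lemma~\ref{lem:EG} and $m\ge n/16$ give
\[
\E r_1(\widehat u)\le\pi\big(r_1(u)+64H_1(u)/n\big),
\]
and similarly for $\widehat v$. The first claim follows, since $80\pi^2<800$. By Jensen's inequality and the nonnegativity of the entries of $\Sigma_a$,
\begin{equation}\label{eq:H}
H_a(u)\le\log(b_a|u|^2)\le\log(b_ar_a(u))\le b_ar_a(u)/\mathrm e .
\end{equation}
For $n\ge b_a$, the $a$th minimum is therefore at most $25\,r_a^*$. With (ii) and \eqref{eq:hoeff}, this proves the second claim with $C=800\cdot25^2\cdot20$. \qed

\medskip\noindent
\emph{The example following Theorem~\ref{th:ell}.} Let $u$ and $v$ be uniform on the first halves of the groups. Let $\mu$ be the mass that $w$ gives to the product of these halves. The sum in Lemma~\ref{lem:low} is at least $\mu/4$, so $V(w)\ge\mu^2/320$. We have $\mu\ge1/4$ for the block, row and diagonal estimators, and $\E\mu^2\ge(\E\mu)^2=1/16$ for the random estimator. The upper bound $2/n$ on their variances follows from \eqref{eq:hoeff}.

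\medskip\noindent
\emph{Proof of Remark~\ref{rem:signed}.} Here $u^*$ is proportional to $\Sigma_1^{-1}\one$, so $x_j=r_1^*$ for all $j\in\Gc_1$. Likewise $y_k=r_2^*$. The bracket in \eqref{eq:chi} is then constant, and the proof of Lemma~\ref{lem:low} applies to all real weights summing to one. \qed

\medskip\noindent
\emph{Proof of Corollary~\ref{cor:clt}.} Write $w=u\otimes v$ and $V=V(w)$. Lemma~\ref{lem:mom} and Theorem~\ref{th:ell}(i) give $\E g_w^2=O(V)$ and $\E\varphi_w^4\le16\,\E g_w^4=O(V^2)$. So the sum in \eqref{eq:decomp} satisfies Lyapunov's condition, and $\E R_n^2=o(V/n)$. Finally, $\E[(\htau^P-\htau^w)^2]\le\sigma_q^2/M=o(V/n)$ by \eqref{eq:sigma}. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

\emph{Proof of (i).} Under $\Pb_0$ the groups are independent. With $\Phi$ the standard normal distribution function,
\[
\varphi_w(\X)=\sum_{j,k}w_{j,k}\,(2\Phi(X_j)-1)(2\Phi(X_k)-1).
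\]
Within group $a$, the variables $2\Phi(X_j)-1$ are centered, with variance $1/3$ and common correlation $(6/\pi)\arcsin(t_a/2)\in[0,1/2]$. Their covariance matrix is thus at least $I/6$. Taking the Kronecker product of the two matrices gives $V(w)\ge4|w|^2/36\ge1/(9N)$. We conclude by \eqref{eq:hoeff}, which also holds for real weights.

\medskip\noindent
\emph{Proof of (ii).} We use Le Cam's two-point method \cite[Chapter 2]{Tsy}, together with the chain rule for divergences that is customary for adaptive sampling. By symmetry, assume $r=\bar r_2$. Put
\[
Q':=\min\{Q,n/r\},\qquad \mu^2:=\frac r2\min\big\{1,(12nrQ')^{-1/2}\big\},\qquad \rho:=\mu\sqrt{\bar r_1},
\]
with $\mu>0$. Then $\rho^2\le\bar r_1\bar r_2/2$.

Let $Y_i:=\bar r_1^{-1/2}\avg_{j\in\Gc_1}X_{i,j}$. This variable is standard normal, and has covariance $\sqrt{\bar r_1}$ with each $X_{i,j}$, $j\in\Gc_1$. Take $Y_i'\sim\Nc(0,1)$ and $E_i\sim\Nc(0,\Sigma_2-\mu^2\one\one^\top)$, all independent of each other and of the first group. The last matrix is positive definite because $\mu^2<r$. The second group of observation $i$ can be generated as
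\[
\mu Y_i'\one+E_i\quad\text{under }\Pb_0,\qquad
\mu Y_i\one+E_i\quad\text{under }\Pb_\rho.
\]
Condition on the whole first group, on all the $Y_i'$ and on the internal randomness of the algorithm. These have the same law under both hypotheses. We may assume that no entry is read twice.

Suppose that the algorithm reads its $l$th entry in the second group of observation $i$. Given the past, this entry is Gaussian, with the same variance under both hypotheses. By exchangeability within the group, this variance depends only on $l$, and the two means differ by $\mu(Y_i-Y_i')$ times a constant depending only on $l$. The step therefore contributes $\frac12\mu^2(Y_i-Y_i')^2d_l$ to the divergence, for a nonrandom $d_l$. Applying the chain rule to $l$ fixed entries identifies the partial sums of the $d_l$. With $c_l:=t_2+(1-t_2)/l$,
\[
d_1+\dots+d_l=\one^\top\big((1-t_2)I_l+(t_2-\mu^2)\one\one^\top\big)^{-1}\one
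=\frac1{c_l-\mu^2}\le2\min\{l,1/r\},
\]
since $c_l\ge\max\{1/l,r\}\ge2\mu^2$.

Let $l_i$ be the total number of entries read in the second group of observation $i$. Then $\sum_i\E_0\min\{l_i,1/r\}^2\le Q'/r$, and $\E(Y_i-Y_i')^4=12$. By the chain rule and the Cauchy--Schwarz inequality, the divergence between the laws of $\widetilde\tau$ under $\Pb_0$ and $\Pb_\rho$ is at most
\[
\mu^2\sum_{i=1}^n\E_0\big[(Y_i-Y_i')^2\min\{l_i,1/r\}\big]\le\mu^2(12nQ'/r)^{1/2}\le\frac12.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. The two values of the parameter are $0$ and $\tau_\rho\ge2\rho/\pi$. Since $x^2+(x-\tau_\rho)^2\ge\tau_\rho^2/2$ for all $x$, the two risks add up to at least $\tau_\rho^2/4$. The larger one is thus at least
\[
\frac{\rho^2}{2\pi^2}=\frac{\bar r_1\bar r_2}{4\pi^2n}\min\Big\{n,\Big(\frac n{12rQ'}\Big)^{1/2}\Big\}.
\]
The result follows from $n/(rQ')=\max\{1,n/(rQ)\}$ and $4\pi^2\sqrt{12}<140$. \qed

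\subsection{Proof of Theorem~\ref{th:cond}}

Fix $\z$ and write $V=V_\z(w)$. By \eqref{eq:hoeff}, $V\le2$, so $nh^d\to\infty$. All implied constants below depend only on $\Kc$, $f$ and $\z$. We use the following fact repeatedly. Consider a convex combination of uniformly bounded functions, each involving at most four coordinates of each of at most two independent observations. Its conditional expectation changes by $O(\omega_n)$ when the covariates move from $\z$ to points within distance $h$ of $\z$.

\medskip\noindent
\emph{Proof of (i).} We have $\htau_\z^w-\tau_\z=U_n(\psi)/D_n$, where
\[
\psi(e):=h^{-2d}K_iK_{i'}\big(g_w(e)-\tau_\z\big),\qquad
D_n:=\frac{(\sum_iK_i)^2-\sum_iK_i^2}{n(n-1)h^{2d}},
\]
and $U_n$ averages over all pairs in the sample. By Chebyshev's inequality, $\sum_iK_i/(nh^d)\to f(\z)$ in probability. Also $\sum_iK_i^2=O_P(nh^d)$. Thus $D_n\to f(\z)^2$ in probability.

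Apply \eqref{eq:decomp}. We have $|\E\psi|\le\beta_n$ and $\E\psi^2=O(h^{-2d})$. By Assumption~\ref{as:band}, both $(\E\psi)^2$ and $\E R_n^2=O((nh^d)^{-2})$ are $o(V/(nh^d))$.

Let $\varphi$ be the function $\varphi_w$ for the law of $\X$ given $\Z=\z$, and put $f_h:=\int\Kc(t)f(\z+ht)\,dt$, so that $f_h\to f(\z)$. The fact above gives, uniformly in $\x$ and in $|\z'-\z|\le h$,
\[
\psi_1(\x,\z')=h^{-d}\Kc\Big(\frac{\z'-\z}h\Big)\big(f_h\varphi(\x)+O(\omega_n)\big),
\qquad
\E[\varphi(\X)^2\mid\Z=\z']=\frac V4+O(\omega_n).
\]
Moreover, $\psi_1$ vanishes for $|\z'-\z|>h$. As $\omega_n=o(V)$, it follows that
\[
\Var\psi_1=\frac{V}{4h^d}\,f(\z)^3\Big(\int\Kc^2\Big)(1+o(1)).
\]
The summands in \eqref{eq:decomp} are bounded by $O(h^{-d})$. The ratio of this bound to $(n\Var\psi_1)^{1/2}$ is $O((nh^dV)^{-1/2})$, which tends to zero. Hence Lindeberg's condition holds.

For two distinct points, the functions $\psi_1$ eventually have disjoint supports. Their covariance is then minus the product of their means, so their correlation tends to zero. The multivariate Lindeberg theorem and Slutsky's lemma give (i).

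\medskip\noindent
\emph{Proof of (ii) and (iii).} It suffices to show that $\htau_\z-\htau_\z^w=o_P((V/(nh^d))^{1/2})$ at each point. The variable $\Lambda:=\max_e|\lambda_e|$ depends only on the covariates, and
\[
\Lambda\le\frac{\|\Kc\|_\infty^2\,n_\z^2}{n(n-1)h^{2d}|D_n|}=O_P(1).
\]
The computation in the proof of Theorem~\ref{th:var}(i) and the fact above give
\[
\E\big[(\htau_\z^P-\htau_\z^w)^2\mid\Z_1,\dots,\Z_n\big]\le\frac{\Lambda^2}M\big(\sigma_{q,\z}^2+O(\omega_n)\big).
\]
By \eqref{eq:hoeff}, $V\le2\sigma_{q,\z}^2$, so $\omega_n=o(\sigma_{q,\z}^2)$. Similarly, \eqref{eq:D} bounds the conditional second moment of $\htau_\z^C-\htau_\z^w$ by $\Lambda^2/(MN)$. Under the stated conditions, both bounds are $o_P(V/(nh^d))$. The conditional Markov inequality completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:cond}}

By Theorem~\ref{th:ell}(ii), Assumption~\ref{as:band} holds with $\gamma_n=V_\z(u_n\otimes v_n)$ for every nonrandom sequence $(u_n,v_n)$. By \eqref{eq:sigma}, Theorem~\ref{th:cond}(ii) applies to every such sequence. The Kolmogorov distance to the normal law therefore tends to zero uniformly in $(u,v)$. Conditioning on the first half of the sample proves the first claim.

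For the second claim, condition on which observations of the first quarter lie in the window. They form $m$ pairs, where $m/(nh^d)$ converges in probability to a positive constant. These observations are i.i.d., and their law is a mixture of the conditional laws at points within distance $h$ of $\z$. Its Kendall's tau matrix is thus entrywise within $4\omega_n$ of the one at $\z$. Lemma~\ref{lem:EG} and \eqref{eq:H} give, for $m\ge1$,
\[
\frac2\pi\,\E[r_1(\widehat u)\mid m]\le2r_1^*+12\,\omega_n+\frac{8b_1r_1^*}m .
\]
Since $\omega_n=o(r_1^*)$ and $b_1=O(nh^d)$, we get $r_1(\widehat u)=O_P(r_1^*)$. In the same way, $r_2(\widehat v)=O_P(r_2^*)$. Parts (i) and (ii) of Theorem~\ref{th:ell} conclude the proof. \qed

\end{document}
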